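# Polytope Colorings and the Limits of Multiplier Elimination in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrange multiplier expressions (LMEs) remove all multiplier variables from the KKT reformulation of a bilevel problem. We determine how many variables must remain if a constraint qualification is to hold at every feasible point. Let the lower level minimize $f_0(y)-x^\top y$, with $f_0$ convex and $C^2$, over a fixed simple polytope $P\subset\mathbb R^p$ with $m$ facets. We allow all $C^1$ complementarity reformulations whose extra variables can be selected continuously without creating stationary points. Under MPEC-LICQ or MPEC-MFCQ, the least number of extra variables is exactly $\max\{1,\chi(P)-p\}$, where $\chi(P)$ is the chromatic number of the facets. For $p=3$, the statement that one variable always suffices is equivalent to the four color theorem. For $p\ge4$, the worst case is $m-p$, so Gaussian elimination cannot be improved. Under MPEC-NNAMCQ, or the relaxed MFCQ used for LMEs by Huang, Nie, Wang and Zhong, the least number is exactly one.

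## 1 Introduction

In bilevel optimization, the decision of a leader is constrained by the optimal response of a follower. A standard solution approach replaces the follower's problem by its Karush-Kuhn-Tucker (KKT) conditions. The result is a mathematical program with equilibrium constraints (MPEC), with one new variable for each lower-level constraint. The convergence theory of penalty and relaxation methods for MPECs rests on specially designed constraint qualifications (CQs) [1–4]. A useful reformulation should therefore have few variables and satisfy a CQ. We study how far these two goals are compatible.

Consider the problem

$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^p}\ F(x,y)\quad s.t.\quad y\in\operatorname*{argmin}_{z}\{f(x,z): Az-b(x)\ge0\},\tag{1.1}$$

where $A$ has rows $a_1^\top,\dots,a_m^\top$. With $g=Ay-b(x)$, the classical MPEC has the constraints

$$\nabla_yf(x,y)=A^\top\lambda,\qquad 0\le g\perp\lambda\ge0.\tag{1.2}$$

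The *KKT set* $\mathcal K$ consists of all $(x,y)$ for which such a $\lambda$ exists.

Nie [5] showed that $\lambda$ can generally be written as a function $\tau$ of the original variables, called a Lagrange multiplier expression. LMEs were applied to bilevel polynomial optimization in [6, 7]. Huang, Nie, Wang and Zhong [8] substitute $\tau(x,y)$ for $\lambda$ in (1.2) and obtain an MPEC with no extra variables. They analyze a penalty method for it under a relaxed Mangasarian–Fromovitz condition, MFCQ-LME-R, modeled on [9].

Our main result concerns the following class, which contains Euclidean projection and linear programming with a leader-controlled cost.

**Assumption 1.1.** The vector $b$ is constant and $P=\{y:Ay\ge b\}$ is a simple polytope in $\mathbb R^p$, $p\geq 1$. That is, $P$ is nonempty and bounded, each inequality is active somewhere on $P$, and the active rows are linearly independent at each point of $P$. Moreover, $n=p$ and $f(x,y)=f_0(y)-x^\top y$, where $f_0$ is convex and $C^2$.

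Let $\chi(P)$ be the least number of colors for the facets of $P$ such that intersecting facets get different colors. Our contributions are the following.

- For every LME obtained from a $C^1$ left inverse as in [8, (2.2)], with $m\ge1$ and $f\in C^2$, we show that MFCQ-LME-R fails at every feasible point.
- Under Assumption 1.1, we show that no $C^1$ complementarity description of $\mathcal K$ in the original variables satisfies the relaxed MFCQ everywhere. One extra variable is enough, even for the stronger MPEC-NNAMCQ.
- Under Assumption 1.1, we show that MPEC-LICQ and MPEC-MFCQ require exactly $\max\{1,\chi(P)-p\}$ extra variables. Here the extra variables must admit a continuous selection that creates no stationary points (Definition 2.1).

If no regularity is required, every $p$-dimensional polytope can be described by $p$ polynomial inequalities [10]; see also [11]. Stein [12] adds variables to an MPEC in order to smooth its corners. The number $\chi(P)$ appears in toric topology, and we refer to Joswig [13] for its history. To our knowledge, it has not been related to the size of MPEC reformulations.

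Our constructions borrow three ideas from topology. Using one defining function per color is standard for manifolds with corners [14]. The flexibility gained from one extra dimension is familiar from immersion theory [15]. Lemma 4.4 was suggested by the connectivity of multicoloring complexes [16]. The proofs below do not use these theories.

### Notation

We write $[m]=\{1,\dots,m\}$, $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector and $I_r$ for the identity matrix. The facets of $P$ are $P_j=\{y\in P:g_j(y)=0\}$, and $J(y)=\{j:y\in P_j\}$. The differential of a function $h$ is $dh$. The Bouligand tangent cone of a set $Z$ at $\zeta$ is $T_Z(\zeta)$. The point $\zeta$ is *B-stationary* for $F$ on $Z$ if $dF\ge0$ on $T_Z(\zeta)$. Smooth means $C^\infty$.

## 2 Reformulations of KKT Sets

We consider systems

$$E(\zeta)=0,\qquad N(\zeta)\ge0,\qquad 0\le G(\zeta)\perp H(\zeta)\ge0\tag{2.1}$$

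in $\zeta=(x,y,w)$ with $w\in\mathbb R^k$. Here $E,N,G,H$ are finite, possibly empty, tuples of $C^1$ functions. Let $Z$ be the solution set.

**Definition 2.1.** *The system (2.1) is a reformulation of $\mathcal K$ with $k$ extra variables if the following hold.*

- *(R1) The projection of $Z$ to $(x,y)$ is $\mathcal K$, and there is a continuous map $\omega:\mathcal K\to\mathbb R^k$ with $(\xi,\omega(\xi))\in Z$ for all $\xi\in\mathcal K$.*
- *(R2) For every $C^1$ objective $F(x,y)$, if $(\xi,\omega(\xi))$ is B-stationary on $Z$, then $\xi$ is B-stationary on $\mathcal K$.*

For $k=0$, the definition only says that $Z=\mathcal K$. Condition (R2) is automatic when $\omega$ is locally Lipschitz, because every tangent vector of $\mathcal K$ then lifts to a tangent vector of $Z$. It excludes liftings such as $g=\max(w,0)^2$, $\lambda=\max(-w,0)^2$ (cf. [12]), which make the corner $g=\lambda=0$ stationary for every objective. The extra variables need not be multipliers, and they need not be unique.

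A function is *active* at $\zeta\in Z$ if it vanishes there. A pair $(G_i,H_i)$ is *biactive* if both members are active. An *abnormal multiplier* at $\zeta$ is a nonzero tuple $(\eta,\sigma,\mu,\nu)$, with zero entries for inactive functions, such that

$$\eta^\top dE+\sigma^\top dN+\mu^\top dG+\nu^\top dH=0.$$

We state the CQs of [1, 2, 9] in dual form.

**Definition 2.2.** *At a point of $Z$, the system (2.1) satisfies*

- *MPEC-LICQ if there is no abnormal multiplier;*
- *MPEC-MFCQ if there is none with $\sigma\ge0$;*
- *MPEC-NNAMCQ if there is none with $\sigma\ge0$ such that every biactive pair has $\mu_i\nu_i=0$ or $\mu_i,\nu_i>0$;*
- *MFCQ-R, the relaxed MFCQ, if there is none with $\sigma\ge0$ such that every biactive pair has $\mu_i,\nu_i\ge0$.*

Each condition implies the next one.

We first examine the reformulation of [8], without Assumption 1.1. Put

$$C=\begin{bmatrix}A^\top\\ \operatorname{diag}(g)\end{bmatrix},\qquad \hat f=\begin{bmatrix}\nabla_yf\\0\end{bmatrix}.$$

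A matrix function $L$ with $LC=I_m$ gives the LME $\tau=L\hat f$ and the system

$$\phi:=\nabla_yf-A^\top\tau=0,\qquad 0\le g\perp\tau\ge0.\tag{2.2}$$

By Motzkin's theorem of the alternative, MFCQ-LME-R is exactly MFCQ-R for (2.2). In particular, it requires linear independence of

$$\nabla\phi_j\ \ (j\in[p]),\qquad \nabla g_i\ \ (\tau_i>0),\qquad \nabla\tau_i\ \ (g_i>0).\tag{2.3}$$

**Proposition 2.3.** *Suppose that, near a feasible point of (2.2), $f$ is $C^2$, $b$ and $L$ are $C^1$, and $LC=I_m$. Then the vectors (2.3) satisfy $m$ independent linear relations at that point. Hence MFCQ-LME-R fails there if $m\ge1$.*

*Proof.* The residual $R=C\tau-\hat f=(-\phi,g_1\tau_1,\dots,g_m\tau_m)$ satisfies $LR=0$ identically. It vanishes at the given point, so $L\,dR=0$ there. If $g_i=\tau_i=0$, then row $p+i$ is zero in both $C$ and $dR$. Delete these rows and the matching columns of $L$. The remaining part of $L$ still has a right inverse, so it has rank $m$. It annihilates the remaining part of $dR$, whose rows are the vectors (2.3) up to nonzero factors. ∎

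Thus the hypothesis of [8, Theorem 3.5(i)] is never met by these LMEs. In the support vector machine of [8], where $A$ has full row rank, this dependence is harmless: $m$ components of $\phi$ vanish identically and can be deleted. For polytopes, we will see that no such repair exists.

From now on Assumption 1.1 holds. The map $(x,y)\mapsto(y,u)$ with $u=\nabla f_0(y)-x$ is a $C^1$ diffeomorphism, so it preserves Definitions 2.1 and 2.2. We work in these coordinates, in which

$$\mathcal K=\big\{(y,u):\ y\in P,\ u\in\operatorname{cone}\{a_j:j\in J(y)\}\big\}.$$

**Example 2.4.** For the simplex, $g_0=1-\mathbf 1^\top y$ and $g_i=y_i$. An LME is $\tau_0=-y^\top u$, $\tau_i=u_i+\tau_0$. Here $\phi\equiv0$, but also $g^\top\tau\equiv0$. So $\sum_i g_i\,d\tau_i=0$ at $(y,0)$ for every $y\in\operatorname{int}P$, and MFCQ-R fails even after $\phi$ is deleted. Keeping one variable gives

$$0\le y\perp u+w\mathbf 1\ge0,\qquad 0\le 1-\mathbf 1^\top y\perp w\ge0,$$

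which satisfies MPEC-LICQ everywhere.

In general, Gaussian elimination in $A^\top\lambda=u$ leaves $m-p$ variables and preserves MPEC-LICQ. Our main theorem says when one can do better.

**Theorem 2.5.** *Under Assumption 1.1, consider the reformulations of $\mathcal K$, in the sense of Definition 2.1, that satisfy a given CQ at every feasible point.*

*(i) For MPEC-LICQ and for MPEC-MFCQ, the least number of extra variables is*

$$\kappa(P):=\max\{1,\ \chi(P)-p\},$$

*and the least number of complementarity pairs is $\chi(P)$. Both minima are attained by one system that is polynomial in $(y,u,w)$.*

*(ii) For MPEC-NNAMCQ and for MFCQ-R, the least number of extra variables is $1$.*

The lower bounds are Theorems 3.1 and 3.2. The upper bounds are Theorems 4.2 and 4.5.

## 3 Lower Bounds for Regular Reformulations

There is no local obstruction. Fix $\bar y\in P$ and a vertex $v$ with $J(v)\supseteq J(\bar y)$. Let $\lambda_j(u)$, $j\in J(v)$, be the coordinates of $u$ in the basis $\{a_j:j\in J(v)\}$. These are the partial LMEs of [7]. The functions $g_j,\lambda_j$ with $j\in J(v)$ are affine coordinates on $\mathbb R^{2p}$. For $y$ near $\bar y$, the set $\mathcal K$ is given by

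$$0\le g_j\perp\lambda_j\ge0\ \ (j\in J(\bar y)),\qquad \lambda_j=0\ \ (j\in J(v)\setminus J(\bar y)),\tag{3.1}$$

which satisfies MPEC-LICQ. Both lower bounds come from following a reformulation over the whole set $P\times\{0\}\subset\mathcal K$.

**Theorem 3.1.** *Under Assumption 1.1, every reformulation with $k=0$ violates MFCQ-R at some point of $P\times\{0\}$.*

*Proof.* Suppose first that the system has only ordinary inequalities. MFCQ-R at a point gives a direction along which all active inequalities increase strictly, so $Z$ has interior points. This is impossible, since $\mathcal K$ is a finite union of $p$-dimensional polyhedra in $\mathbb R^{2p}$.

Otherwise, let $\mathcal F=\{E_1\}$ if there is an equation, and $\mathcal F=\{G_1,H_1\}$ if not. Each $h\in\mathcal F$ is nonnegative on $\mathcal K$, and at each point of $\mathcal K$ some $h\in\mathcal F$ vanishes. Let $Y_h$ be the closure of $\{y\in\operatorname{int}P:h(y,0)=0\}$. These sets cover $P$. For $y\in Y_h$ we have

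$$h(y,0)=0,\qquad\nabla_yh(y,0)=0,\qquad a_j^\top\nabla_uh(y,0)\ge0\quad(j\in J(y)).\tag{3.2}$$

The second relation holds at interior zeros, which are local minimizers of $h(\cdot,0)$, and extends by continuity. The third holds because $(y,ta_j)\in\mathcal K$ for $t\ge0$.

Put $V(y)=\operatorname{conv}\{\nabla_uh(y,0):h\in\mathcal F,\ y\in Y_h\}$. This map has a closed graph and nonempty compact convex values, all contained in some closed ball $B$. Apply Kakutani's fixed point theorem on $P\times B$ to

$$(y,v)\mapsto\Big(\operatorname*{argmax}_{z\in P}v^\top z\Big)\times V(y).$$

We obtain $y\in P$ and $v\in V(y)$ such that $y$ maximizes $v^\top z$ over $P$. By (3.2), $y+tv\in P$ for small $t>0$. Hence $v=0$. By (3.2) again, a convex combination of the full gradients of active members of $\mathcal F$ vanishes at $(y,0)$. This violates MFCQ-R. ∎

The next proof shows that each facet is handled by one complementarity pair, and that this pair cannot change along the facet.

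**Theorem 3.2.** *Under Assumption 1.1, suppose a reformulation with $k$ extra variables and $q$ complementarity pairs satisfies MPEC-MFCQ at $\zeta(y):=(y,0,\omega(y,0))$ for all $y\in P$. Then*

$$\chi(P)\le q\le p+k.$$

*Proof.* **Step 1: the tangent cone.** Fix $\bar y\in P$ and let $\zeta=\zeta(\bar y)$. Let $\beta$ be the set of biactive indices. Call the components of $E$ and the active components of $G$ and $H$ *tight*. By MPEC-MFCQ and Motzkin's theorem, the tight functions have independent differentials, and their common kernel $\Lambda$ contains a vector $\bar d$ with $dN_l(\bar d)>0$ for all active $N_l$.

Complete the tight functions to a $C^1$ coordinate system near $\zeta$. For $i\in\beta$, let $d_i^G,d_i^H$ be the coordinate vectors belonging to $G_i,H_i$. A *branch space* is a space

$$V=\Lambda+\operatorname{span}\{d_i:i\in\beta\},\qquad d_i\in\{d_i^G,d_i^H\}.$$

The cone $T_Z(\zeta)$ lies in the union of the branch spaces. Conversely, if $d\in\Lambda+\operatorname{cone}\{d_i:i\in\beta\}$ is close to $\bar d$, then the coordinate ray from $\zeta$ in direction $d$ initially stays in $Z$. So $T_Z(\zeta)$ contains a nonempty open subset of each branch space. Let $\Sigma$ be the sum of all branch spaces.

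**Step 2: each facet through $\bar y$ selects a pair.** Take $\lambda_j$ as in (3.1). We claim that

$$dg_j,\ d\lambda_j\quad(j\in J(\bar y))\quad\text{are linearly independent on }\Sigma.\tag{3.3}$$

Suppose a linear combination $F$ of these $g_j,\lambda_j$ has $dF=0$ on $\Sigma$. Then $\zeta$ is B-stationary for both $F$ and $-F$. By (R2), $dF$ vanishes on $T_{\mathcal K}(\bar y,0)$. By (3.1), this cone contains the positive coordinate ray of each of these $g_j$ and $\lambda_j$. So the combination is trivial, which proves (3.3).

Fix $j\in J(\bar y)$. Both $g_j$ and $\lambda_j$ vanish at $\zeta$, and $g_j\lambda_j=0$ on $Z$ near $\zeta$. Hence the product of the linear forms $dg_j$ and $d\lambda_j$ vanishes on $T_Z(\zeta)$. By Step 1, on each branch space one of the two forms is identically zero.

If one form were nonzero on $\Lambda$, the other would vanish on every branch space, contrary to (3.3). Thus

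$$dg_j=d\lambda_j=0\quad\text{on }\Lambda.\tag{3.4}$$

By (3.3), there are $d,d'$ among the vectors $d_i^G,d_i^H$ with $dg_j(d)\ne0$ and $d\lambda_j(d')\ne0$. No branch space contains both, so $\{d,d'\}=\{d_i^G,d_i^H\}$ for some $i$. This holds for every such choice of $d$ and $d'$, so both are unique. Denote the index $i$ by $c_j(\bar y)$. It is the only index for which $dg_j$ is nonzero on $d_i^G$ or $d_i^H$. These vectors are determined modulo $\Lambda$, so $c_j(\bar y)$ does not depend on the coordinates or on the vertex $v$.

Distinct $j,j'\in J(\bar y)$ select distinct indices. Otherwise, the restrictions of $dg_j,d\lambda_j,dg_{j'},d\lambda_{j'}$ to $\Sigma$ would all be combinations of $dG_i$ and $dH_i$, contrary to (3.3).

**Step 3: $c_j$ is constant on $P_j$.** Let $i=c_j(\bar y)$. After exchanging $G_i$ and $H_i$ if necessary, we have

$$\partial g_j/\partial G_i\ne0,\qquad \partial\lambda_j/\partial H_i\ne0\tag{3.5}$$

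at $\zeta$, in the coordinates of Step 1. Let $y'\in P_j$ be close to $\bar y$. Since $\omega$ is continuous, $\zeta'=\zeta(y')$ is close to $\zeta$, and (3.5) holds at $\zeta'$. Every function tight at $\zeta'$ is tight at $\zeta$, and $J(y')\subseteq J(\bar y)$. So Steps 1 and 2 apply at $y'$ with the same coordinates and the same $\lambda_j$.

If $G_i$ or $H_i$ were positive at $\zeta'$, its coordinate vector would belong to the space $\Lambda$ at $\zeta'$. Then (3.5) would contradict (3.4). Hence pair $i$ is biactive at $\zeta'$, and (3.5) gives $c_j(y')=i$. So $c_j$ is locally constant, and hence constant on the connected set $P_j$.

**Step 4: counting.** By Steps 2 and 3, $j\mapsto c_j$ is a proper coloring of the facets. Thus $\chi(P)\le q$. When $\bar y$ is a vertex, Step 2 gives $|\beta|\ge p$. There are then at least $q+p$ tight functions with independent differentials on $\mathbb R^{2p+k}$. Hence $q\le p+k$. ∎

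## 4 Reformulations with the Fewest Variables

Both constructions use a moving basis that sends the facet normals to prescribed directions. The proofs of the two lemmas in this section are in the Appendix.

**Lemma 4.1.** *Let $r\ge p+1$ and $\tilde a_j=(a_j,0)\in\mathbb R^r$. Let $\rho_1,\dots,\rho_m:\mathbb R^p\to\mathbb R^r$ be smooth maps such that the vectors $\rho_j(y)$, $j\in J(y)$, are linearly independent for every $y\in P$. Then there is a smooth map $M:\mathbb R^p\to\mathbb R^{r\times r}$ such that*

$$\det M(y)>0\ \ (y\in P),\qquad M(y)\tilde a_j\in\mathbb R_{>0}\,\rho_j(y)\ \ (j\in[m],\ y\in P_j).$$

*If the $\rho_j$ are polynomial, then $M$ can be chosen polynomial.*

Given such an $M$, let $w\in\mathbb R^{r-p}$ and

$$H(y,u,w)=M(y)\begin{bmatrix}u\\w\end{bmatrix}.$$

For $y\in P$, the invertibility of $M(y)$ gives

$$H\in\operatorname{cone}\{\rho_j(y):j\in J(y)\}\iff (y,u)\in\mathcal K\ \text{ and }\ w=0.\tag{4.1}$$

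Our systems will therefore have $Z=\mathcal K\times\{0\}$, so that Definition 2.1 holds with $\omega=0$.

We also need a cutoff polynomial, of the type used in [11]. Let $U\supset P$ be open, let $\Gamma=\max_j\max_Pg_j$, and put

$$N_U(y)=m+1-\sum_{j=1}^m\big(1-g_j(y)/\Gamma\big)^{2s}.$$

Then $N_U\ge1$ on $P$. Also, $N_U\ge0$ implies $g\ge-\varepsilon_s\mathbf 1$, where $\varepsilon_s=\Gamma((m+1)^{1/(2s)}-1)\to0$. The compact sets $\{g\ge-\varepsilon_s\mathbf 1\}$ decrease to $P$. We fix the integer $s$ so large that $\{N_U\ge0\}\subset U$.

**One pair for each color.** Let $\chi=\chi(P)$, let $c:[m]\to[\chi]$ be a proper coloring, and let $r=\max\{p+1,\chi\}$. Apply Lemma 4.1 with the constant maps $\rho_j=e_{c(j)}$. Let $U\supset P$ be the open set on which no two $g_j$ of the same color are both nonpositive. Consider

$$\left\{\begin{array}{ll}0\le G_i(y):=\prod\limits_{c(j)=i}g_j(y)\ \perp\ H_i(y,u,w)\ge0,& i\in[\chi],\\[2mm] H_i(y,u,w)=0,&\chi<i\le r,\\[1mm] N_U(y)\ge0.\end{array}\right.\tag{4.2}$$

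**Theorem 4.2.** *Under Assumption 1.1, the polynomial system (4.2) has solution set $\mathcal K\times\{0\}$ and satisfies MPEC-LICQ at every solution. It has $\kappa(P)$ extra variables and $\chi(P)$ pairs.*

*Proof.* If $y\in U$ and $g_j(y)<0$, then the other factors of $G_{c(j)}$ are positive, so $G_{c(j)}(y)<0$. Hence $N_U\ge0$ and $G\ge0$ hold together exactly on $P$. For $y\in P$, we have $G_i(y)=0$ if and only if $i\in c(J(y))$. The constraints on $H$ then say that $H\in\operatorname{cone}\{e_{c(j)}:j\in J(y)\}$, and (4.1) gives the solution set.

At a solution, $N_U$ is inactive. The active $G_i$ depend only on $y$, and their gradients are positive multiples of the independent vectors $a_j$, $j\in J(y)$. The Jacobian of $H$ in $(u,w)$ is the invertible matrix $M(y)$. So all active gradients are independent. ∎

The system (4.2) is built from $A$ and $b$ alone. Like an LME, it can be used with any lower-level objective.

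**Proposition 4.3.** *Let $P$ be as in Assumption 1.1, and let $f:\mathbb R^n\times\mathbb R^p\to\mathbb R$ be any $C^2$ function. Substitute $u=\nabla_yf(x,y)$ in (4.2). The solutions are the points $(x,y,0)$ for which $(x,y)$ is a KKT point. MPEC-LICQ holds at $(x,y,0)$ if and only if it holds for (1.2) at the corresponding point $(x,y,\lambda)$.*

*Proof.* The first claim follows from Theorem 4.2. Let $\Psi(x,y)=(y,\nabla_yf(x,y))$. Both systems arise by substituting $\Psi$ for $(y,u)$ in a system that satisfies MPEC-LICQ. For (1.2), that system is $u=A^\top\lambda$, $0\le g\perp\lambda\ge0$.

In either case, let $T$ be the projection to $(y,u)$ of the kernel of the active Jacobian before substitution. That Jacobian is surjective. It stays surjective after substitution if and only if $\operatorname{im}d\Psi+T=\mathbb R^{2p}$. So it suffices to show that $T$ is the same in both cases.

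Let $J=J(y)$ and $J_+=\{j:\lambda_j>0\}$. For (1.2), linearization gives

$$T=\{d:a_j^\top d=0,\ j\in J\}\times\operatorname{span}\{a_j:j\in J_+\}.$$

The active functions of (4.2) vanish on a neighborhood of $(y,u,0)$ in $((y,u)+T)\times\{0\}$, so the kernel of their Jacobian contains $T\times\{0\}$. This kernel has dimension $(p+r)-|J|-(r-|J_+|)=\dim T$. Hence it equals $T\times\{0\}$. ∎

**Changing colors along a facet.** Under MPEC-NNAMCQ, one pair may take over from another in the middle of a facet. The next lemma shows that this removes the coloring obstruction. The *support* of a vector is the set of its nonzero coordinates.

**Lemma 4.4.** *There are smooth maps $\rho_1,\dots,\rho_m:\mathbb R^p\to\mathbb R^{p+1}_{\ge0}$ such that*

*(a) $\|\rho_j\|\le1$ everywhere, with equality on an open set $O_j\supset P_j$;*

*(b) for every $y$, the vectors $\rho_1(y),\dots,\rho_m(y)$ have pairwise disjoint supports.*

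For $y\in P$, the vectors $\rho_j(y)$, $j\in J(y)$, are orthonormal. Apply Lemma 4.1 to these maps with $r=p+1$, and define $H$ as before. Let $U=\bigcap_j(O_j\cup\{g_j>0\})$, and put

$$s_j=\rho_j^\top H-g_j,\qquad G=H-\sum_{j=1}^ms_j\rho_j.$$

Consider the system

$$0\le G\perp H\ge0,\qquad N_U(y)\ge0,\tag{4.3}$$

which has one extra variable.

**Theorem 4.5.** *Under Assumption 1.1, the system (4.3) has solution set $\mathcal K\times\{0\}$ and satisfies MPEC-NNAMCQ at every solution.*

*Proof.* Let $t_j=\max(s_j,0)$. By (b), the componentwise minimum of $G$ and $H$ is $H-\sum_jt_j\rho_j$. At a solution, therefore,

$$H=\sum_jt_j\rho_j,\qquad s_j=t_j\|\rho_j\|^2-g_j.$$

If $g_j>0$, then $s_j<t_j$, which forces $t_j=0$. If $g_j\le0$, then $y\in O_j$, so $g_j=t_j-s_j\ge0$. Hence $y\in P$ and $H\in\operatorname{cone}\{\rho_j:j\in J(y)\}$.

Conversely, let $y\in P$ and $H=\sum_{j\in J(y)}t'_j\rho_j$ with $t'_j\ge0$. Then $s_j=t'_j$ for $j\in J(y)$, and $s_j=-g_j<0$ otherwise. So (4.3) holds. The solution set now follows from (4.1).

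Fix a solution and write $J=J(y)$. The function $N_U$ is inactive. It suffices to exclude abnormal multipliers $(\mu,\nu)$ with $\mu_i\nu_i\ge0$ for all $i$. Since $M(y)$ is invertible, we may use $(y,H)$ as local coordinates.

The components of $\rho_j$ are nonnegative functions, so $d\rho_j$ has zero rows outside the support of $\rho_j(y)$. Hence $\rho_l^\top d\rho_j=0$ for $l\ne j$. By (a), the same holds for $l=j\in J$. Therefore

$$ds_j=\rho_j^\top dH-a_j^\top dy\qquad(j\in J).$$

For $j\notin J$ and $i$ in the support of $\rho_j(y)$, we have $G_i=g_j\,(\rho_j)_i>0$, so $\mu_i=0$. Thus $\mu^\top d(s_j\rho_j)=0$ for $j\notin J$. With $\pi_j=\mu^\top\rho_j$, the relation $\mu^\top dG+\nu^\top dH=0$ becomes

$$\Big(\mu+\nu-\sum_{j\in J}\pi_j\rho_j\Big)^{\!\top} dH+\sum_{j\in J}\big(\pi_ja_j^\top dy-t_j\,\mu^\top d\rho_j\big)=0.$$

The second sum involves only $dy$, so $\mu+\nu=\sum_{j\in J}\pi_j\rho_j$. If $t_j>0$, then $H$ is positive on the support of $\rho_j(y)$. On that support $\nu=0$ and $\mu=\pi_j\rho_j$, which gives $\mu^\top d\rho_j=\pi_j\rho_j^\top d\rho_j=0$.

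What remains is $\sum_{j\in J}\pi_ja_j=0$. Since $P$ is simple, all $\pi_j$ vanish, and $\mu+\nu=0$. Together with $\mu_i\nu_i\ge0$, this gives $\mu=\nu=0$. ∎

This completes the proof of Theorem 2.5.

## 5 Application: Families of Constraint Sets

We now evaluate $\kappa(P)$, the least number of extra variables under MPEC-LICQ, for several families of simple polytopes. Assumption 1.1 remains in force. Standard facts about polytopes can be found in [17].

**Dimension at most three.** A segment has $\chi=1$, and a polygon has $\chi\le3$. The facet graph of a simple 3-polytope is planar, so $\chi\le4$ by the four color theorem [18]. Hence $\kappa(P)=1$ whenever $p\le3$, regardless of the number of constraints.

Conversely, every planar graph is a subgraph of a planar triangulation with at least four vertices. By Steinitz's theorem, this triangulation is the facet graph of a simple 3-polytope. So the statement that one extra variable suffices for every simple 3-polytope is equivalent to the four color theorem.

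**Polytopes with even 2-faces.** A simple polytope has $\chi(P)=p$ if and only if each of its 2-faces has an even number of vertices [13]. The $p$-dimensional permutohedron is an example. Its classical MPEC has $2^{p+1}-2$ multipliers and as many pairs. The system (4.2) has one extra variable and $p$ pairs.

**Polars of cyclic polytopes.** For all $m>p\ge4$, the polar of the cyclic $p$-polytope with $m$ vertices is simple, and any two of its facets meet. Hence $\chi(P)=m$ and $\kappa(P)=m-p$. No reformulation satisfying MPEC-MFCQ everywhere saves a variable or a pair over Gaussian elimination.

**Random constraints.** The worst case is also typical in high dimension.

**Corollary 5.1.** *Let $a_1,\dots,a_m$ be independent uniform unit vectors in $\mathbb R^p$, where $3p\le m\le e^{p/40}$. With probability tending to one as $p\to\infty$, the set $P=\{y:a_j^\top y\ge-1,\ j\in[m]\}$ is a simple polytope with $m$ facets and $\kappa(P)=m-p$.*

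*Proof.* Almost surely, the active rows are independent at every point. By Wendel's theorem [19], the $a_j$ lie in a common hemisphere with probability $2^{1-m}\sum_{i<p}\binom{m-1}{i}$, which tends to zero. Outside this event, $P$ is bounded.

The spherical cap estimate [20, Lemma 2.2] gives $\Pr(|a_i^\top a_j|\ge1/3)\le2e^{-p/18}$ for $i\ne j$. So all these inner products have absolute value below $1/3$ with probability at least $1-m^2e^{-p/18}$, which tends to one. In that case, for $i\ne j$, the point

$$y=-\frac{a_i+a_j}{1+a_i^\top a_j}$$

satisfies $a_i^\top y=a_j^\top y=-1$ and $|a_l^\top y|<1$ for $l\ne i,j$. Thus each constraint defines a facet, any two facets meet, and $\chi(P)=m$. ∎

## 6 Conclusion

For linearly tilted convex objectives over a fixed simple polytope, we determined the least dimension of a reformulation, in the sense of Definition 2.1, under each of four CQs. The dimension-preserving reformulation of [8] cannot be modified to satisfy any of them everywhere. The two weaker CQs cost one variable, and the two stronger ones cost $\max\{1,\chi(P)-p\}$.

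The constructions establish that the lower bounds are sharp, and we make no claim about their numerical efficiency. The polynomials in (4.2) can have very high degree, and the functions in (4.3) are smooth but in general not polynomial. We have not determined the optimal degrees, or the corresponding numbers for nonsimple polytopes and varying $b(x)$.

## Appendix: Proofs of Lemmas 4.1 and 4.4

Both proofs use two facts. The image of a smooth map from a manifold of dimension less than $r$ into $\mathbb R^r$ has measure zero. Also, since $P$ is simple, each nonempty set $P_J^\circ=\{y\in P:J(y)=J\}$ is a manifold of dimension $p-|J|$.

### Proof of Lemma 4.1

Start with $M=I_r$ and treat the facets in order. Suppose $M$ has positive determinant on $P$ and satisfies the requirements on $P_1,\dots,P_{j-1}$. For $y\in P$, let

$$W(y)=\operatorname{span}\{\rho_i(y):i\in J(y),\ i<j\}.$$

We multiply $M$ on the left by matrices that act on $W(y)$ as positive scalars. This preserves the earlier requirements.

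*A matrix with kernel $W(y)$.* If $j=1$, put $\Pi=I_r$. Otherwise, put

$$B=[\rho_1,\dots,\rho_{j-1}],\qquad Q=B^\top B+\operatorname{diag}(g_1,\dots,g_{j-1}),\qquad \Pi=\det(Q)I_r-B\operatorname{adj}(Q)B^\top.$$

On $P$, the matrix $Q$ is positive definite, because the columns of $B$ with $g_i=0$ are independent. So $\Pi v=0$ holds if and only if $v=B\alpha$ for some $\alpha$ with $Q\alpha=B^\top v$. Given $v=B\alpha$, the last equation says that $g_i\alpha_i=0$ for all $i$. Hence the symmetric matrix $\Pi(y)$ has kernel $W(y)$ for every $y\in P$.

*A rank-one update.* Let $v,v':\mathbb R^p\to\mathbb R^r$ be smooth, and linearly independent modulo $W(y)$ for every $y\in P_j$. Define

$$V=\Pi\,[v,v'],\qquad \delta=\det(V^\top V),\qquad \ell=\Pi V\operatorname{adj}(V^\top V)\begin{bmatrix}1\\1\end{bmatrix},$$

$$R[v,v']=(\delta+g_j)I_r+(v'-v)\ell^\top.$$

We have $\delta\ge0$ everywhere and $\delta>0$ on $P_j$, so $\delta+g_j>0$ on $P$. Moreover, $\ell^\top v=\ell^\top v'=\delta$, and $\ell(y)\perp W(y)$ on $P$. The rank-one term is therefore nilpotent, and we obtain:

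- $\det R[v,v']=(\delta+g_j)^r>0$ on $P$;
- $R[v,v']$ acts on $W(y)$ as the positive scalar $\delta+g_j$, for every $y\in P$;
- $R[v,v']\,v=\delta v'$ on $P_j$.

*An intermediate direction.* Let $v=M\tilde a_j$. For $y\in P_j$, the induction hypothesis gives

$$W(y)=M(y)\operatorname{span}\{\tilde a_i:i\in J(y),\ i<j\}.$$

So $v(y)\notin W(y)$, since $P$ is simple. Also $\rho_j(y)\notin W(y)$, by hypothesis. Consider the set

$$\Omega=\bigcup_{y\in P_j}\Big(\big(W(y)+\mathbb Rv(y)\big)\cup\big(W(y)+\mathbb R\rho_j(y)\big)\Big).$$

Over a set $P_J^\circ$ with $j\in J$, each of these two spaces is spanned by at most $|J|$ smooth vector fields. Thus $\Omega$ is a finite union of smooth images of manifolds of dimension at most $(p-|J|)+|J|=p$. Since $p<r$, there is a constant vector $z\in\mathbb R^r\setminus\Omega$. This is the only place where the extra dimension is used.

Both pairs $(v,z)$ and $(z,\rho_j)$ are independent modulo $W(y)$ on $P_j$. Hence

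$$M'=R[z,\rho_j]\,R[v,z]\,M$$

has positive determinant on $P$ and satisfies the requirements on $P_1,\dots,P_j$. All formulas are polynomial in the entries of $M$, $g$ and the $\rho_i$, which proves the last claim of the lemma. ∎

### Proof of Lemma 4.4

We first construct compact sets $Y_{ij}$, for $i\in[p]$ and $j\in[m]$, such that

$$P_j=\bigcup_{i\in[p]}Y_{ij},\qquad Y_{ij}\cap Y_{il}=\emptyset\quad(j\ne l).\tag{A.1}$$

We say that facet $j$ *uses color $i$* on $Y_{ij}$. The sets will have the form

$$Y_{ij}=\Big\{y\in P_j:\ \theta_{ij}(y)=\max_{i'\in[p]}\theta_{i'j}(y)\Big\}$$

for smooth functions $\theta_{ij}$. The first part of (A.1) is then automatic.

Suppose the functions have been chosen for all facets $l<j$, with the required disjointness. By compactness, disjointness persists when sufficiently small constants $\varepsilon_{il}$ are added to the $\theta_{il}$. Let $n_l(y)$ be the number of colors that facet $l$ uses at $y$ after this change. We claim that, for almost all choices of the constants,

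$$\sum_{l\in J(y),\ l<j}\big(n_l(y)-1\big)\le p-|J(y)|\qquad\text{for all }y\in P.\tag{A.2}$$

Fix an active set $J$. For each $l\in J$ with $l<j$, fix a nonempty set $T_l\subseteq[p]$ and an element $i_l\in T_l$. If each such facet $l$ uses all colors of $T_l$ at a point $y\in P_J^\circ$, then

$$\theta_{il}(y)-\theta_{i_ll}(y)=\varepsilon_{i_ll}-\varepsilon_{il}\qquad(i\in T_l\setminus\{i_l\}).$$

These are $s=\sum_l(|T_l|-1)$ equations. Their right-hand sides form a surjective linear map of the constants onto $\mathbb R^s$. If $s>p-|J|$, their left-hand sides map $P_J^\circ$ to a null set, so for almost all constants there is no solution. There are finitely many choices of $J$ and the $T_l$, which proves the claim. Fix small constants satisfying (A.2), and absorb them into the $\theta_{il}$.

Now let $y\in P_j$. At most $|J(y)|-1$ earlier facets contain $y$. By (A.2), together they use at most

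$$(|J(y)|-1)+(p-|J(y)|)=p-1$$

colors at $y$. Hence the open sets $U_i=\mathbb R^p\setminus\bigcup_{l<j}Y_{il}$, $i\in[p]$, cover $P_j$. Choose smooth functions $\theta_{ij}\ge0$ that are positive exactly on $U_i$. Their maximum is positive on $P_j$, so $Y_{ij}\subset U_i$. This completes the induction and proves (A.1).

For each $i$, choose smooth functions $\psi_{i1},\dots,\psi_{im}\ge0$ such that $\psi_{ij}=1$ on $Y_{ij}$ and $\psi_{ij}\psi_{il}\equiv0$ for $j\ne l$. Let $\psi_j=(\psi_{1j},\dots,\psi_{pj},0)$. Then $\|\psi_j\|\ge1$ on $P_j$. Take a smooth positive function $\vartheta$ with $\vartheta(t)\ge t$ for all $t$ and $\vartheta(t)=t$ for $t\ge1/2$. The maps

$$\rho_j=\psi_j\big/\sqrt{\vartheta(\|\psi_j\|^2)}$$

satisfy (a) and (b), with $O_j=\{\|\psi_j\|^2>1/2\}$. ∎
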